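# Shared Dimension Analysis for Label-Specific Representation Learning: An Exact Formula and a Two-Prototype Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-specific representation learning (LSRL) gives every class label its own features. We ask when these can be replaced by one shared representation with linear classifiers, whose dimension does not depend on the number of labels. The shared representation may be an arbitrary map, but it must reproduce the sign of every nonzero score.

Suppose that each label applies a fixed continuous head h to m unrestricted affine features of an input in ℝ^d. Assume that d > m, that h takes both signs, and that its zero set has empty interior. We prove that the optimal shared dimension is exactly C(d+k, k), where k is the polynomial threshold degree of h. It is infinite when k is infinite.

We also treat linear classifiers with a bias on the distances to K freely chosen prototypes, the form of model used by LIFT. Their shared dimension is finite if and only if K = 1 or d = 1. Thus two prototypes per label in the plane already defeat every shared representation of fixed dimension.

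## 1 Introduction

In multi-label learning, an instance may carry several of c labels. The usual model computes one representation Φ(x) and attaches a linear classifier to it for each label. LSRL instead builds separate features for each label, by clustering [Zhang and Wu, 2015], feature selection [Huang et al., 2016] or gating [Hang and Zhang, 2022].

Zhang and Zhang [2024] study the generalization of these methods and attribute part of their success to greater representation power. That explanation calls for a comparison with shared representations. One can always share the c scores themselves, so the issue is whether the shared dimension must grow with c. A lower bound has to cover arbitrary feature maps, chosen after the labels are known. The known general methods for such bounds give only finite values for semialgebraic models of fixed size.

We develop a method that extracts polynomials from an arbitrary shared representation. The contributions are:

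- A rigidity lemma for families of labels that can be squeezed toward lines. The shared representation need not have any regularity.
- The exact shared dimension for every continuous head that takes both signs and has a nowhere dense zero set, applied to m < d unrestricted affine features. Polynomial features are always optimal.
- Results for three typical LSRL models, with prototypes and gates treated as free parameters. Two prototypes in the plane give infinite shared dimension, although each decision boundary used in the proof is one smooth branch of a conic.

## 2 Related Work

### 2.1 Multi-Label Learning

LIFT [Zhang and Wu, 2015] describes an instance by its distances to label-specific cluster centers. LLSF [Huang et al., 2016] fits a sparse linear model for each label. CLIF [Hang and Zhang, 2022] multiplies a latent vector by a label-specific gate. Zhang and Zhang [2024] study Rademacher bounds for these three models. We use their formulation of the models but none of their bounds.

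### 2.2 Lower Bounds for Shared Representations

The dimension needed to linearize a family of classifiers is its sign-rank [Ben-David et al., 2002; Forster, 2002]. Hatami et al. [2022] showed that the VC, Forster and rectangle methods cannot give unbounded lower bounds when large monochromatic rectangles always exist. Semialgebraic families of fixed complexity have such rectangles [Alon et al., 2005]. Frick et al. [2026] develop a topological framework for lower bounds.

The closest results relate sign-rank to polynomial degree. Minsky and Papert [1969] and Sherstov [2013] bounded the threshold degree of intersections of halfspaces. Razborov and Sherstov [2010] turned certain degree bounds into sign-rank bounds in growing dimension. For intersections of two halfspaces, Bun et al. [2019] obtained d^{Ω(log d)}, and Bun and Juvekar [2026] obtained 2^{Ω(d)}. These bounds are finite for each d. Theorem 1 gives the exact value, finite or infinite, for a general head in each dimension d > m.

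Our proof borrows Forster's normalization, the partition regularity of piecewise syndetic sets [Furstenberg, 1981], and the smoothing property of the X-ray transform [Natterer, 1986]. The idea of upgrading measurable solutions of a functional equation to smooth ones is classical [Járai, 2005].

## 3 Preliminaries

We write |·| for the Euclidean norm and C(d+k, k) for the binomial coefficient, with the value ∞ when k = ∞.

### 3.1 Label-Specific Representation Learning

An LSRL model has scores f_1, …, f_c. Each score applies a classifier to the features of its own label, and its sign is the prediction. For a head h: ℝ^m → ℝ, let

𝓕_h = { h∘θ : θ: ℝ^d → ℝ^m is affine }.

Each label chooses its own θ, with no bound on the coefficients.

### 3.2 Related Complexity Measures

**Definition 1 (Shared dimension).** For a class 𝓕 of scores, sd(𝓕) is the least D with the following property. For every c and all f_1, …, f_c ∈ 𝓕, there are a map Φ: ℝ^d → ℝ^D and vectors w_j such that

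f_j(x)⟨w_j, Φ(x)⟩ > 0 whenever f_j(x) ≠ 0.

If there is no such D, then sd(𝓕) = ∞. We write sd(X, 𝓕) when inputs are restricted to X.

Finitely many scores have finitely many sign patterns. Hence sd(X, 𝓕) is the supremum of its values on *configurations*, that is, finite sets of inputs and scores.

**Definition 2 (Threshold degree).** A polynomial q *represents* h if q ≠ 0 and qh ≥ 0 everywhere. The threshold degree k(h) is the least degree of such a q, or ∞ if there is none.

## 4 General Bounds for LSRL

We state the assumptions, then the rigidity lemma, then the exact formula. Complete proofs are in the appendix.

**Assumption 1.** The head h is continuous and takes both signs, and its zero set has empty interior.

**Assumption 2.** The number of label-specific features satisfies m < d.

Assumption 1 allows any two disjoint nonempty open decision regions with dense union.

**Proposition 1.** Under Assumption 1, sd(𝓕_h) ≤ C(d+k, k), where k = k(h).

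For the lower bounds, let d ≥ 2 and write x = (p, z) ∈ ℝ × ℝ^{d−1}. A *line* ℓ = (a, b) is a set {z = ap + b}. Lines carry the topology and Lebesgue measure of their parameters. Let G be the group of maps

g(p, z) = (p, λz + ap + b), with λ > 0 and a, b ∈ ℝ^{d−1}.

For small λ, the map g squeezes space toward the line (a, b).

Fix continuous *templates* f_1, f_2, …: ℝ^d → ℝ, none of which vanishes identically on a slice {p} × ℝ^{d−1}. The pair (i, g) denotes the score f_i∘g⁻¹. A set T ⊂ G is *syndetic* if there is a finite H ⊂ G such that gH meets T for every g ∈ G. A set Σ ⊂ ℕ × G is *full* if its fiber {g : (i, g) ∈ Σ} is syndetic for infinitely many i.

**Lemma 1 (Rigidity).** Suppose that the scores f_i∘g⁻¹ have shared dimension at most D₀ < ∞. Then there is a measurable family (V_x) of linear spaces of polynomials on ℝ^d, with dimension and degree at most D₀, such that the following holds for a set of lines ℓ = (a, b) of positive measure.

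There are a full set Σ_ℓ, finitely many real functions e_1, …, e_N on [0,1], and δ > 0. For each (i, g) ∈ Σ_ℓ there is a polynomial Q(p, ·) on ℝ^{d−1} whose coefficients are fixed real linear combinations of e_1(p), …, e_N(p). For all p in a set of measure at least δ:

- (a) Q(p, ·) represents v ↦ f_i(g⁻¹(p, v)).
- (b) The polynomial (p′, z′) ↦ Q(p, z′ − ap′) belongs to V_{(p, ap+b)}.

*Proof Sketch.* We restrict the inputs and labels until the shared dimension is minimal. We then normalize representations of finite subfamilies and pass to a limit. Minimality and a connectedness argument prevent this limit from collapsing on any open set. Averaging over lines places the limit inside a smooth bundle. Taylor expansion of that bundle produces Q. ∎

**Theorem 1.** Under Assumptions 1 and 2,

**sd(𝓕_h) = C(d+k, k), where k = k(h).**

In particular, a shared dimension independent of c exists if and only if some polynomial represents h.

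*Proof Sketch.* If the shared dimension is finite, Lemma 1(a) gives a representing polynomial. Let q be one of least degree. Part (b) gives a single space of dimension at most sd(𝓕_h) that contains a nonzero multiple of every nonzero affine pullback of q. A degeneration to monomials bounds its dimension from below. ∎

**Remark 1.** The product t_1⋯t_m has threshold degree m. Hence parities of m halfspaces need exactly C(d+m, m) shared features when d > m. The heads t_2 − e^{t_1}, t_2 − √(1+t_1²) and min(t_1, t_2) have infinite threshold degree. They have infinite shared dimension for d ≥ 3.

**Remark 2.** Assumption 2 cannot be removed. Take the head min(t_1, t_2) with d = m = 2. On each side of the vertical line through the apex (u, u′) of a planar wedge, a polynomial q_± of degree at most two gives its sign. On a generic finite configuration, e^{M(p−u)}q_+ + e^{−M(p−u)}q_− has the correct sign for large M. The shared dimension is therefore at most 12.

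## 5 Bounds for Typical LSRL Methods

### 5.1 Bounds for the k-Means Clustering-Based LSRL Method

LIFT applies a linear classifier to the distances from K prototypes. With the prototypes free, its class of scores is

𝓛_{K,d} = { x ↦ b + Σ_{r=1}^K w_r |x − μ_r| : b, w_r ∈ ℝ, μ_r ∈ ℝ^d }.

**Theorem 2.** sd(𝓛_{K,d}) is finite if and only if K = 1 or d = 1. It is already infinite for the planar scores |x − μ_1| − |x − μ_2| − t.

**Remark 3.** This does not follow from Theorem 1, but Lemma 1 applies directly. The obstruction is algebraic conjugacy: a fixed finite set of features cannot separate every hyperbola branch from its twin. Bounding the inputs and prototypes does not help, since any configuration can be scaled into the unit ball.

### 5.2 Bounds for the Lasso-Based LSRL Method

LLSF has linear scores, so the input itself is a shared representation. If its linear score is passed through a nonlinear head, and the weights are unrestricted, the cost of sharing is as follows.

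**Theorem 3.** Let d ≥ 2, and let h: ℝ → ℝ satisfy Assumption 1 and change sign k times. Then sd(𝓕_h) = C(d+k, k).

For example, slabs need (d+1)(d+2)/2 shared features, although a slab has only d+1 parameters.

### 5.3 Bounds for the DNN-Based LSRL Method

Before its final sigmoid, CLIF computes

f_j(x) = w_jᵀ ReLU(W₅[ReLU(W₄x) ⊙ s_j]),

where s_j is the gate of label j.

**Theorem 4.** There are fixed W₄ ∈ ℝ^{16×4}, W₅ ∈ ℝ^{3×16} and w ∈ ℝ³ such that these scores, with w_j = w and free gates s_j ∈ (0,1)^{16}, have infinite shared dimension.

## 6 Discussion

The lower bounds concern approximation error, so more data cannot remove them. For every D, Theorem 2 gives a finitely supported multi-label problem that two prototypes per label solve exactly. Every D-dimensional shared model has positive Hamming risk on it.

The results have three limits. They concern exact agreement of signs. They concern hypothesis classes, not the parameters that k-means or a graph network returns on given data. Finally, the proof uses compactness and gives no explicit rate of growth in c.

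## 7 Conclusion

Under Assumptions 1 and 2, the threshold degree of the head determines the shared dimension exactly. For linear classifiers on prototype distances, a label-independent shared dimension fails as soon as K ≥ 2 and d ≥ 2. We leave open the rate at which the dimension must grow with c.

## A Appendix

### A.1 Appendix Outline

Section A.2 lists the tools. Section A.3 proves Proposition 1, Lemma 1 and Theorem 1. Section A.4 proves Theorems 2–4.

### A.2 Preliminaries

We use four published results.

- **(T1)** If a random vector in ℝ^D lies in each proper subspace with probability zero, then some invertible linear image of it, normalized to unit length, has second moment I/D [Tyler, 1987; see also Forster, 2002].
- **(T2)** If Ψ is smooth, Ψ(0) = 0 and s ≥ 0, then ‖Ψ(u)‖_{H^s} ≤ M‖u‖_{H^s}. Here M depends only on Ψ, s, the dimensions and a bound on ‖u‖_∞ [Bahouri et al., 2011, Chapter 2].
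- **(T3)** An irreducible real polynomial that changes sign divides every nonzero nonnegative polynomial to an even power. This follows from the sign change criterion [Bochnak et al., 1998, Section 4.5].
- **(T4)** A connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point [Borel, 1991, Theorem 10.4].

We also use transfer, overspill and the standard part map st in an ultrapower [Goldblatt, 1998]. The extension of a set B is written ∗B, and x′ ≈ x means that x′ − x is infinitesimal.

Call a sequence *generic* if every infinite subsequence is Zariski dense. Every Zariski dense subset of a real affine space contains a generic sequence. Indeed, choose the j-th term so that, for each s ≤ j, its vector of monomials of degree at most s avoids all proper subspaces spanned by the vectors of earlier terms. Each hypersurface then contains only finitely many terms.

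### A.3 General Bounds for LSRL

#### A.3.1 Proof of Proposition 1

Let q represent h and have degree k. Given a configuration, perturb the offsets of the maps θ_j so that all nonzero scores keep their signs and all values q(θ_j(x_i)) are nonzero. These values have the required signs. They are linear in the C(d+k, k) monomials of x_i. ∎

#### A.3.2 Proof of Lemma 1

**Step 1: A minimal subfamily.**

Let D be the minimum of sd(J × ℝ^{d−1}, Σ) over compact sets J ⊂ [0,1] of positive measure and full sets Σ. Then 1 ≤ D ≤ D₀. Fix a minimizing pair (J, Σ₀).

After deleting a null set, every nonempty relatively open subset of J has positive measure. Put X = J × ℝ^{d−1}, with its relative topology. A *box* is a nonempty product of J ∩ I, for an open interval I, with an open ball. Any two boxes are met by a common line.

The group G acts on ℕ × G by left translation in the second coordinate. A *limit of Σ at ℓ* is a pointwise limit of the sets g⁻¹Σ, along a net whose scales λ tend to 0 and whose lines tend to ℓ. Limits of a full set are full, with the same finite sets H. Call Σ *large at ℓ* if it has a full limit at ℓ.

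**Lemma 2.**

1. For every line ℓ and every finite cover of Σ₀, some member of the cover is large at ℓ.
2. If Σ is large at a line that meets a box B, then sd(B, Σ) ≥ D.
3. If Z ⊂ X has positive measure, then sd(Z, Σ₀) ≥ D.

*Proof.* (1) The joint limits at ℓ of the members of the cover form a nonempty compact G-invariant set. Take a point in a minimal closed invariant subset.

Each nonempty fiber of each component of this point is syndetic. Otherwise some limit of its translates would have that fiber empty. Having that fiber empty is a closed invariant condition, so this contradicts minimality.

The union of the components contains a full set. Hence one component has infinitely many nonempty fibers, and it is full.

(2) Choose a compact set J′ ⊂ J of positive measure over which the line lies in B. The full limit has a configuration in J′ × ℝ^{d−1} that needs dimension at least D. A late element g of the net moves its scores into Σ and its inputs into B.

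(3) By Fubini and Lebesgue's density theorem, there are a line (a, b) and a compact set J′ of positive measure such that ap + b is a density point of the slice Z_p for every p ∈ J′. Take a limit of Σ₀ using maps g with exactly this line, and argue as in (2).

Each input of the configuration can move in a small ball in its slice without changing any nonzero sign. For small λ, the image of that ball under g meets Z. ∎

Every input of a configuration lies in a small box on which its nonzero signs persist. We call these boxes the *cells* of the configuration.

**Step 2: A limit representation.**

For each finite Y ⊂ Σ₀, take a D-dimensional representation of Y on X that is constant on sign patterns. A small measurable perturbation makes its distribution on X₁ = J × [0,1]^{d−1} absolutely continuous. Apply (T1), and normalize all vectors.

Take the ultraproduct along an ultrafilter containing every set {Y : y ∈ Y}. We obtain an ordered field 𝔽, an internal unit vector map φ on ∗X, and unit vectors ψ(y) for y ∈ Σ₀. The product ⟨φ(x), ψ(y)⟩ has the sign of y(x) whenever y(x) ≠ 0. Moreover,

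the mean of ⟨φ(x), w⟩² over ∗X₁ is 1/D for every unit w.  (1)

Put φ̄(x) = st φ(x) for x ∈ X. For a box B, define

‖w‖_B = sup_{x∈∗B} |⟨φ(x), w⟩|,  τ(B) = min_{|w|=1} ‖w‖_B.

**Lemma 3.**

1. Every box has τ(B) > 0.
2. Almost every x ∈ X is *good*, meaning that φ(x′) ≈ φ̄(x) for all x′ ∈ ∗X with x′ ≈ x. The map φ̄ is continuous at good points.
3. Let S be dense in a box, and let w ∈ 𝔽^D. Then there are a box B′ and x ∈ S with ‖w‖_{B′} ≤ √D |⟨φ(x), w⟩|.

*Proof.* Take a configuration that needs dimension D, with cells B_i, and let w ≠ 0. Then ⟨φ, w⟩ has a constant strict sign on some ∗B_i. Otherwise each cell would give a convex combination of feature vectors orthogonal to w. These combinations would represent the configuration in dimension D − 1 over 𝔽, and hence over ℝ. With Lemma 2(3), this proves (1).

Consider the points having no neighborhood on which ⟨φ, w⟩ has a constant strict sign. They form a closed set. By the same observation and Lemma 2(3), this set is null. Remove these sets for all rational w ≠ 0. Distinct real unit vectors are strictly separated by a rational hyperplane through 0, so every remaining point is good. Continuity follows by overspill.

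For (3), iterate the first observation 2D times. We obtain a finite family of sub-boxes such that any 2D vectors have constant signs on one member of the family. Choose a point of S in each member. Let η be the largest value of |⟨φ, w⟩| at these points.

Apply this property to the vectors w ± √D η e, where e runs over the coordinate vectors. In the resulting box, the chosen point satisfies |⟨φ, w⟩| ≤ √D η |⟨φ, e⟩| for some e. The constant signs determine this inequality, so it holds throughout the box. ∎

**Step 3: Removing a rank-one term.**

Let κ = 1/20, and let ε > 0 be infinitesimal. Call B *ε-stable* if

‖w‖_B ≤ ε^{−κ} max(‖w‖_{B′}, ε|w|) for all w and all boxes B′ ⊂ B.

Sub-boxes of a stable box are stable. Also, every box contains a stable box. To see this, consider the unit ball of the norm max(‖·‖_B, ε|·|). Passing to a sub-box that violates stability multiplies its volume by at least ε^{−κ}/D. The total increase is at most ε^{−D}, so the process stops after finitely many steps.

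**Lemma 4.** Take finitely many triples (B, w, u) with ⟨w, u⟩ = 1. Suppose that the boxes are ε-stable and are met by a common line. Then some y ∈ Σ₀ satisfies, for all the triples,

‖ψ(y)‖_B ≤ ε^{−2κ} max(‖w‖_B |⟨u, ψ(y)⟩|, ε).  (2)

*Proof.* Otherwise, by Lemma 2(1), the labels violating (2) for one triple form a large set at that line. By Lemma 2(2), some of them, say y_1, …, y_r, have a configuration with cells B_i ⊂ B that needs dimension D.

Write ψ_j = ψ(y_j). Stability gives points x_{ij} ∈ ∗B_i with

|⟨φ(x_{ij}), ψ_j⟩| > ε^{−κ} ‖w‖_B |⟨u, ψ_j⟩|.

Put v_i = Σ_j φ(x_{ij}). If entry (i, j) of the configuration is nonzero, all terms of ⟨v_i, ψ_j⟩ have its sign. Since ε^{−κ} > r, we get

|⟨v_i, ψ_j⟩| > |⟨v_i, w⟩⟨u, ψ_j⟩|.

Hence the vectors ψ_j − ⟨u, ψ_j⟩w give the same signs. They lie in u^⊥, which is a contradiction. ∎

**Step 4: The limit does not collapse.**

**Lemma 5.** No τ(B) is infinitesimal. Consequently, no nonzero real vector is orthogonal to φ̄ on a dense subset of a box.

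*Proof.* The second statement follows from the first and Lemma 3(3). Suppose that some τ(B) is infinitesimal.

*Case 1: there is an infinitesimal η = τ(B₀) with τ(B) ≥ η² for every B.*

Take a unit vector w with ‖w‖_{B₀} = η, and put ε = η³. Let B ⊂ B₀ be ε-stable, and let B′ be any ε-stable box. Take x ∈ B and x′ ∈ ∗B′, and suppose that s = ⟨φ(x′), w⟩ ≠ 0.

Apply Lemma 4 to (B, w, φ(x′)/s) and (B′, φ(x), φ(x)). Since η² > ε^{1−2κ}, the resulting vector ψ satisfies

‖ψ‖_B ≤ ε^{−2κ} (η/|s|) ‖ψ‖_{B′} and ‖ψ‖_{B′} ≤ ε^{−2κ} ‖ψ‖_B.

Therefore |s| ≤ η^{1−12κ}, which is infinitesimal.

It follows that st w is orthogonal to φ̄ on a dense open set, and hence at every good point. So ⟨φ, w⟩ is infinitesimal on the extension of every compact set of good points. Such sets fill X₁ up to arbitrarily small measure. This contradicts (1).

*Case 2: for every infinitesimal τ(B), some B′ has τ(B′) < τ(B)².*

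Call t ∈ 𝔽 *negligible* if |t| < τ(B) for every B. The elements with |t| ≤ 1/τ(B) for some B form a convex subring, whose maximal ideal consists of the negligible elements. Let 𝕂 be the quotient. It is an ordered field in which positive elements have square roots.

Let 𝓔 be the countable set of infinitesimal values τ(B) for boxes with rational parameters. Its elements are positive and arbitrarily small in 𝕂.

*(i) For ε ∈ 𝓔, finitely many ε-stable boxes met by one line have a common unit vector ψ with ‖ψ‖_B ≤ ε^{1/2}.*

Choose a stable box B₀, a unit w with ‖w‖_{B₀} ≤ ε, and x ∈ B₀. For any stable B, apply Lemma 4 to (B₀, w, w) and (B, φ(x), φ(x)). This gives τ(B) ≤ ε^{1−4κ}.

Now apply Lemma 4 to the triples (B, w_B, w_B), where w_B attains τ(B). This gives the bound ε^{1−6κ} ≤ ε^{1/2}.

*(ii) Each line has a nonzero annihilator.*

Work over 𝕂. Say that w is *δ-small at x* if |⟨φ(x′), w⟩| ≤ δ for all x′ ∈ ∗X with x′ ≈ x. Let W(x) be the space of vectors that are 0-small at x.

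By overspill, the stability inequality also holds for some infinitesimal box around x. Hence, if B is ε-stable and w is δ-small at a point of B, then

|⟨φ, w⟩| ≤ ε^{−κ}(2δ + ε|w|) on ∗B.  (3)

Let Ω_ε be the union of the ε-stable boxes, which is dense and open. Put X₀ = ⋂_{ε∈𝓔} Ω_ε. Let Y₀ be the set of lines ℓ for which ℓ ∩ X₀ is dense in ℓ ∩ X. By the Kuratowski–Ulam theorem, Y₀ is residual. For ℓ ∈ Y₀, put

W(ℓ) = ⋂_{x∈ℓ∩X₀} W(x).

This space is nonzero. Otherwise some vectors φ(x_i′), with x_i′ ≈ x_i ∈ ℓ ∩ X₀, would form a basis of 𝕂^D. But (i) gives unit vectors whose products with this basis are arbitrarily small.

*(iii) Nearby lines have nearby annihilators.*

Choose ℓ₀ ∈ Y₀ minimizing dim W(ℓ₀). Put W₀ = W(ℓ₀), and fix a unit w₀ ∈ W₀. There are finitely many x_i′ ≈ x_i ∈ ℓ₀ ∩ X₀, and M ∈ 𝕂, such that

dist(w, W₀) ≤ M max_i |⟨φ(x_i′), w⟩| for all w.

Choose ε₀ ∈ 𝓔 with Mε₀^{1−κ} ≤ 1/2, and ε₀-stable boxes B_i containing x_i. Put M₁ = 2Mε₀^{−κ}. By (3), if w is δ-small at a point of each B_i, then

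dist(w, W₀) ≤ M₁δ + |w|/2.  (4)

Let 𝒞 be a ball of lines around ℓ₀ that all meet every B_i. For ℓ ∈ 𝒞 ∩ Y₀, inequality (4) shows that the orthogonal projection W(ℓ) → W₀ is injective. By minimality of the dimension, it is bijective. Let w_ℓ be the preimage of w₀. Then |w_ℓ| ≤ 2.

Suppose that ℓ, ℓ′ ∈ 𝒞 ∩ Y₀ meet a common ε-stable box inside each B_i. By (3), the vector w_ℓ − w_{ℓ′} is 2ε^{1−κ}-small at a point of ℓ in each B_i. It is orthogonal to W₀, so (4) gives

|w_ℓ − w_{ℓ′}| ≤ 4M₁ε^{1−κ}.  (5)

*(iv) The open set 𝒞_ε of lines in 𝒞 that meet every B_i ∩ Ω_ε is connected.*

We impose the conditions one at a time. Let 𝒞′ be a connected open set of lines that all meet a box B. Those meeting B ∩ Ω_ε form a dense open subset. It suffices to join, inside this subset, any two of its lines ℓ, ℓ′ within a small distance ρ of a given ℓ₁ ∈ 𝒞′.

Fix three distinct points of ℓ₁ ∩ B. Choose x ∈ ℓ and x′ ∈ ℓ′, both in B ∩ Ω_ε. One of the three fixed points has its p-coordinate bounded away from those of x and x′, uniformly in ρ. Choose x″ ∈ B ∩ Ω_ε within ρ of that point.

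Pivot ℓ about x until it passes through x″. Then pivot about x″ until it passes through x′. Finally pivot about x′ to reach ℓ′. Each pivot follows a straight segment in (a, b). All these lines meet B ∩ Ω_ε and stay within O(ρ) of ℓ₁. This proves the claim.

*(v) Conclusion.*

The set 𝒞 ∩ Y₀ is dense in 𝒞_ε, and (5) holds on it locally. By (iv), any of its lines is joined to ℓ₀ by a chain of standard finite length along which (5) holds.

Since ε is infinitesimal, this gives |w_ℓ − w₀| ≤ M₁ε^{1/2}. The bound holds for every ε ∈ 𝓔, so w_ℓ = w₀.

Lift w₀ to a unit vector over 𝔽. Its product with φ is negligible on a dense subset of a box. By Lemma 3(3), some τ(B′) is negligible, which is absurd. ∎

From now on all quantities are real. Put ψ̄ = st ψ. For all x ∈ X and y ∈ Σ₀,

y(x)⟨φ̄(x), ψ̄(y)⟩ ≥ 0.  (6)

**Step 5: Smoothing along lines.**

A *bundle* is an almost everywhere continuous map into the orthogonal projections of a fixed rank. We identify a projection with its range.

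Call a function on a box *tame* if it is almost everywhere continuous and has the following property. For every r, each sub-box contains a box on which the function agrees almost everywhere with a C^r function on ℝ^d.

**Lemma 6.** Let u be a bounded, almost everywhere continuous vector function on a box B, with |u| ≥ 1 almost everywhere. Then there are a box B′ ⊂ B, a nonempty open set 𝒞 of lines meeting B′, and a tame bundle A on B′ that contains u almost everywhere. For almost every ℓ ∈ 𝒞, every vector orthogonal to u almost everywhere on ℓ ∩ B′ is orthogonal to A almost everywhere there.

*Proof.* Consider a box B′ ⊂ B and an open set 𝒞 of lines, one of which meets B′. Consider bundles A on B′ and E on 𝒞 such that u ∈ A almost everywhere and A(x) ⊥ E(ℓ) for almost every incident pair. Such data exist, with E = 0.

Choose the data with rank E maximal and, subject to this, with rank A maximal. Shrink B′ so that it is covered by lines of 𝒞. Restriction to smaller incident sets preserves maximality.

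For nonnegative smooth cutoffs χ on B′ and χ′ on 𝒞, define

Γ(a, b) = ∫_J (χA)(p, ap+b) dp,

Γ′(p, z) = ∫ (χ′E)(a, z−ap) da.

Both matrices are positive semidefinite. They are almost everywhere continuous, by Fubini and dominated convergence. Their kernels contain E and A respectively, almost everywhere.

Take any nonempty open set of lines in 𝒞 that meet {χ > 0}. Near a continuity point where the rank of Γ is largest, the kernel of Γ is a bundle. Its projection has the form Ψ(Γ) with Ψ smooth. By maximality, it equals E almost everywhere. In the same way, A is a smooth function of Γ′ on some box inside any open set covered by lines with χ′ > 0.

These two relations improve regularity. For bounded, compactly supported F, the Fourier transform in b of ∫F(p, ap+b) dp is F̂(−a·ξ, ξ). For a in a fixed bounded set, a change of variables gives

∫ |F̂(−a·ξ, ξ)|² da ≤ (const/|ξ|) ∫ |F̂(ω, ξ)|² dω.

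Frequencies with |ξ| ≤ 1 cause no difficulty, since F̂ is bounded. Extend χA by zero outside X. Then χA ∈ L²_p H^s_z implies that Γ ∈ L²_a H^{s+1/2}_b locally.

By (T2), E has this regularity on some open set. Minkowski's inequality passes it to Γ′. Then (T2) passes it to A on a smaller box.

Starting from s = 0 in any sub-box, we reach arbitrarily large s. Sobolev embedding and differentiation under the integral then make Γ a C^r function of (a, b). So E is C^r on an open set. Hence Γ′, and then A, is C^r in both p and z near some point of the sub-box. This proves that A is tame.

Finally, replace A by uuᵀ in the definition of Γ. On some open set of lines, the new kernel is a bundle that contains E. It is orthogonal to the bundle spanned by u on {χ > 0}. By maximality of rank E, it equals E. Take this open set as 𝒞. ∎

**Step 6: Taylor expansion.**

Among tame bundles on boxes that contain φ̄ almost everywhere, choose one, P, of least rank. Shrink its box so that two conditions hold:

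- P is the restriction of a symmetric C^{D+1} matrix function on ℝ^d with bounded derivatives.
- For each s ≤ D, the space U_s(x) = Σ_{|γ|≤s} range ∂_z^γ P(x) has constant dimension on the box.

For some s < D we have U_s = U_{s+1}. The bundle U_s is then closed under differentiation in z, so it is constant on each slice of the box. Hence U_D is constant on each slice.

Let 𝒟 be the matrix obtained by stacking the ∂_z^γ P for |γ| ≤ D. Apply Lemma 6 to u = 𝒟φ̄, and obtain B′, 𝒞 and A.

The tame matrix (I − A)𝒟P annihilates φ̄. It vanishes almost everywhere. Otherwise, on a box where its rank is constant and positive, its kernel inside P would be a smaller tame bundle containing φ̄. Therefore, for almost every ℓ ∈ 𝒞 and all w and γ,

⟨φ̄, (∂_z^γ P)w⟩ = 0 a.e. on ℓ ∩ B′ implies P(∂_z^γ P)w = 0 on ℓ ∩ B′.  (7)

Fix such a line ℓ = (a, b), on which almost every point of X is good. Put x_p = (p, ap+b) and J_ℓ = {p : x_p ∈ B′}. Let g_λ ∈ G have line ℓ and scale λ. Let Σ_ℓ be a limit of g_λ⁻¹Σ₀ as λ → 0. It is full.

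Fix (i, g) ∈ Σ_ℓ. Along some sequence λ → 0, the label (i, g_λg) lies in Σ₀. Let ψ_λ be the positive multiple of its vector ψ̄ for which

max_{|γ|≤D} sup_{p∈J_ℓ} λ^{|γ|} |∂_z^γ P(x_p) ψ_λ| = 1.

Without the powers of λ, the left side is a norm on ℝ^D. Indeed, a vector on which it vanishes is orthogonal to U_D on every slice over J_ℓ. That vector is then orthogonal to φ̄ almost everywhere on a box, so it is zero by Lemma 5. Thus the normalization is possible, and |ψ_λ| = O(λ^{−D}).

For each γ, the functions p ↦ ∂_z^γ P(x_p)w form a finite-dimensional space. Pass to a subsequence and apply Taylor's theorem, whose remainder is O(λ). We obtain vectors w_γ such that

P(x_p + λ(0, v)) ψ_λ → S(p, v) := Σ_γ v^γ ∂_z^γ P(x_p) w_γ.  (8)

The convergence is uniform for p ∈ J_ℓ and bounded v. The normalization shows that S is not identically zero. Also P(x_p)S = S, because P is a projection on the box. Define

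Q(p, v) = ⟨φ̄(x_p), S(p, v)⟩.

The coefficients of Q are linear combinations of the coordinates of u(x_p). These coordinates, extended by zero outside J_ℓ, are the functions e_1, …, e_N.

By (7), some coefficient of Q is nonzero on a set of positive measure. In a finite-dimensional space of functions modulo null sets, the measure of the nonzero set is positive and lower semicontinuous on the unit sphere. So this measure is at least some δ > 0 that does not depend on (i, g).

To prove (a), note that the label (i, g_λg) takes the value f_i(g⁻¹(p, v)) at x_p + λ(0, v). For almost every p, the point x_p is good, and φ̄ = Pφ̄ almost everywhere on its slice of the box. Then (6) and (8) give Q(p, v) f_i(g⁻¹(p, v)) ≥ 0 for almost every v. By continuity this holds for all v.

To prove (b), fix x ∈ B′ and consider the functions

ξ ↦ ⟨φ̄(x), P(x + λξ)w⟩, for w ∈ ℝ^D.

Their Taylor polynomials of degree D at 0 form a space of dimension at most D. As λ → 0, this space converges to the span V_x of the lowest-order homogeneous parts of its elements. The space V_x has the same dimension and depends measurably on x. Put V_x = 0 outside B′.

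Let p ∈ J_ℓ be a density point of J. Take x = x_p and w = ψ_λ, and write ξ = (p′, z′). By (8), the Taylor polynomials approach Q(p, z′ − ap′) uniformly on the part of the unit cube where p + λp′ ∈ J_ℓ. The measure of this part tends to one, and the degrees are bounded. So the polynomials converge, and their limit lies in V_{x_p}. This proves Lemma 1. ∎

#### A.3.3 Proof of Theorem 1

By Proposition 1, it suffices to assume that D₀ = sd(𝓕_h) < ∞ and prove the lower bound.

Since d − 1 ≥ m, there is a generic sequence of surjective affine maps θ_i: ℝ^{d−1} → ℝ^m. Apply Lemma 1 to the templates f_i(p, z) = h(θ_i(z)). All their G-translates lie in 𝓕_h.

**The threshold degree is finite.** By Lemma 1(a), some polynomial represents h∘θ for a surjective affine θ. Choose an affine section of θ on which this polynomial is not identically zero. Its restriction represents h. So k < ∞.

Let q represent h and have degree k. By minimality, q is squarefree and each of its irreducible factors changes sign. If Q represents h∘θ and θ is surjective, then Q·(q∘θ) ≥ 0, because {h ≠ 0} is dense. By (T3), q∘θ divides Q.

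**One space covers all affine maps.** Let V be a space of complex polynomials of degree at most D₀. Say that V *covers* an affine map θ if (q∘θ)R ∈ V for some nonzero polynomial R of degree at most D₀. This condition is Zariski closed in (V, θ), since R ranges over a projective space. We regard each V_x as a complex space.

Fix a line ℓ = (a, b) from Lemma 1. Syndetic sets are Zariski dense in G, since finitely many right translates of such a set cover G. Hence {(θ_i, g) : (i, g) ∈ Σ_ℓ} is Zariski dense. Choose a generic sequence in it.

Each term of the sequence has a set of p of measure at least δ from Lemma 1. By reverse Fatou, the p that lie in infinitely many of these sets also have measure at least δ. For each such p, write g = (λ_g, a_g, b_g) and consider the corresponding maps

v ↦ θ_i((v − a_g p − b_g)/λ_g).

They are Zariski dense among affine maps ℝ^{d−1} → ℝ^m. By Lemma 1(b) and closedness, V_{(p, ap+b)} therefore covers (p′, z′) ↦ θ(z′ − ap′) for every affine θ.

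This property of the pair (x, a) is measurable. By Fubini, some x has it for a set of slopes a of positive measure. The resulting maps are Zariski dense among all affine maps ℂ^d → ℂ^m, because d − 1 ≥ m. So V_x covers all of them.

**Counting dimensions.** The spaces of dimension dim V_x that cover all affine maps form a nonempty projective variety. It is invariant under affine substitutions. By (T4), it contains a space V fixed by all substitutions

x_j ↦ t_j x_j + (an affine function of x_1, …, x_{j−1}), with t_j ≠ 0.

Such a space is spanned by monomials and is closed under differentiation.

Choose θ so that q∘θ has degree k in x_d. A nonzero multiple of q∘θ lies in V. Hence V contains a monomial divisible by x_d^k, and so it contains x_d^k. It then contains (1 + x_1 + ⋯ + x_d)^k, and therefore every monomial of degree at most k. Thus D₀ ≥ dim V ≥ C(d+k, k). ∎

### A.4 Bounds for Typical LSRL Methods

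#### A.4.1 Proof of Theorem 2

If K = 1, the features 1, x and |x|² suffice. If d = 1, every score is piecewise linear with at most K + 1 sign changes, so polynomials of degree at most K + 1 suffice.

For all other cases, it is enough to treat K = d = 2. Take the templates

f_i(p, z) = z − √(p² + i).

The positive region of f_i∘g⁻¹ is {z > ap + b + λ√(p² + i)}. This is the convex side of one branch of a hyperbola. By the focal description of hyperbolas, the score has the sign of |x − μ_1| − |x − μ_2| − t for suitable μ_1, μ_2 and t.

Suppose that these scores have finite shared dimension. Fix one line from Lemma 1. For infinitely many i, choose g_i = (λ_i, a_i, b_i) with (i, g_i) ∈ Σ_ℓ. Let Q_i be the corresponding polynomial.

Let L₀ ⊂ ℝ be the countable field generated by all λ_i, a_i, b_i, and by the real constants that express the coefficients of the Q_i through e_1, …, e_N. By reverse Fatou, the p for which Lemma 1(a) holds for infinitely many i form a set of positive measure. Choose such a p that is transcendental over L₀. Put

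L = L₀(p, e_1(p), …, e_N(p)) ⊂ ℝ.

As polynomials in p, the elements p² + i are squarefree and pairwise coprime. Hence any infinitely many of their square roots generate an algebraic extension of L₀(p) of infinite degree. But L is finitely generated over L₀(p), and so is every intermediate field. Therefore some i satisfying Lemma 1(a) has √(p² + i) ∉ L.

For this i, the nonzero polynomial Q_i(p, ·) ∈ L[v] changes sign exactly once, at

v_+ = a_i p + b_i + λ_i √(p² + i).

So v_+ is a root of odd multiplicity. Its conjugate over L is the different real number

v_− = a_i p + b_i − λ_i √(p² + i).

Conjugate roots have equal multiplicity. Hence Q_i(p, ·) also changes sign at v_−, a contradiction. ∎

#### A.4.2 Proof of Theorem 3

A representing polynomial has a root at every sign change of h. If there are finitely many sign changes, the product of the corresponding linear factors represents h up to an overall sign. Thus k(h) = k, and Theorem 1 applies. ∎

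#### A.4.3 Proof of Theorem 4

Let h(t_1, t_2) = t_1 − max(t_2, 0). Its positive region is a wedge U of angle less than π.

If a polynomial represented h, its lowest-order homogeneous part would also represent h. A part of even degree would vanish on U, since h < 0 on −U. A part of odd degree would vanish outside the closure of U ∪ (−U). Both are impossible, so k(h) = ∞. By Theorem 1, sd(𝓕_h) = ∞ on ℝ³.

Take any configuration for 𝓕_h. Translate its inputs into the positive orthant, and append a coordinate equal to 1. Let W₄ make four copies of the input, on which ReLU acts as the identity. For a gate s = (s¹, s², s³, s⁴), put

t_1 = ⟨s¹ − s², x⟩,  t_2 = ⟨s³ − s⁴, x⟩.

A fixed matrix W₅ produces (t_1, −t_1, t_2) from the gated vector. With w = (1, −1, −1), the score is h(t_1, t_2).

Gates near (1/2, …, 1/2) realize every pair of affine functions up to a common positive factor. Since h is positively homogeneous, the configuration keeps its signs. ∎
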